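# Anytime Pricing with Long-term Reference Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic pricing when the customers' reference price is the average of all past prices. Agrawal and Tang (2024) showed that a markdown planned for a known horizon $T$ can earn $\Omega(T)$ more than any fixed price. We ask how much of this premium a single policy can guarantee at every large horizon.

For loss-averse or loss-neutral customers, the answer is $\sigma T/(4\ln^2T)$ to leading order, with an explicit constant $\sigma$. More precisely, under mild regularity conditions, a premium $\sigma Tq(\ln T)$ can be guaranteed if and only if the equation $u''+qu=0$ is non-oscillatory. For gain-seeking customers, the same criterion holds above a higher linear benchmark, which no markdown policy reaches. If the horizon is known up to a factor $K$, the best premium per round is asymptotically $\pi^2\sigma/\ln^2K$. For loss-averse customers who give the latest price weight $t^{-\alpha}$, an unbounded premium can be guaranteed exactly when $\alpha\ge1/2$.

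We then turn to unknown, nonparametric demand. Every guarantee allowed by the criterion is achieved by an algorithm that knows neither the demand nor the horizon.

## 1 Introduction

Customers who can look up a product's price history judge today's price against its long-run average. Agrawal and Tang (2024) model this by the *averaging reference mechanism* (ARM). They show that the seller should first build a high reference price and then mark down. Such a policy can beat every fixed price by $\Omega(T)$, and for linear demand it can be learned with regret $\widetilde O(\sqrt T)$.

Their price curve is planned around the last day of sales. Many sellers do not know that day, because a product stays listed until something replaces it. In online learning this is usually a technicality, handled by doubling a guess of the horizon. Under ARM, however, discounts that pay off at one horizon depress the reference price at the next. This leads to our question:

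> *What are long-term reference effects worth to a seller who does not know when sales will end?*

A heuristic suggests the scale. Keeping the reference price a distance $x$ above the monopoly price costs about $Ax^2$ per round. Pricing a distance $z$ below the reference price earns about $\lambda z$, and lowers $x$ at the rate $dx/d\ln t=-z$. A seller who must never run out of $x$ can take $x\propto1/\ln t$, which makes both terms of order $1/\ln^2t$. We prove that this scale is right and determine which guarantees are possible on it.

### 1.1 Our Contributions and Results

A policy is *anytime* if it does not use the horizon. Our impossibility results hold for adaptive, randomized policies that know the demand.

**Linear regret, and a reversal for markdowns.** Theorem 1 finds the best revenue rate of an anytime policy. On every regular instance (Definition 2.2), it is strictly below the known-horizon rate, so no anytime algorithm has sublinear regret. For gain-seeking customers, markdowns are exactly optimal when $T$ is known, but they lose $\Omega(T)$ even among anytime policies.

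**An exact criterion for the anytime premium.** Our main result, Theorem 2, characterizes the attainable premiums by the oscillation of a linear differential equation. With $\sigma=\lambda^2/A$, the premium $c\,\sigma T/\ln^2T$ is attainable if and only if $c\le1/4$. The criterion also decides the finer terms at this threshold.

**Partial knowledge of the horizon, and shorter memory.** Theorem 3 gives the sharp premium $\pi^2\sigma/\ln^2K$ per round when the horizon is known up to a large factor $K$. Theorem 4 treats the intermediate memories proposed by Agrawal and Tang. It gives sharp constants and finds a phase transition at $\alpha=1/2$ that is absent when the horizon is known.

**Learning.** Theorem 5 shows that the criterion is unchanged when the base demand and both reference parameters are unknown.

### 1.2 Related Work

**Dynamic pricing with reference effects.** Most of this literature uses exponential smoothing. There, prices settle down for loss-averse customers, while alternating high and low prices can profit from gain-seeking ones (Greenleaf 1995; Kopalle et al. 1996; Popescu and Wu 2007). Our benchmark for gain-seeking customers uses the same high–low idea. Learning under exponential smoothing is studied by den Boer and Keskin (2022). We take our model from Agrawal and Tang (2024), whose policies require the horizon.

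**Decisions under an unknown horizon.** The closest work is Guruganesh et al. (2024), on contracting with an agent who responds to the average past contract. They show that the advantage over a static contract is positive for each finite uncertainty ratio $K$ and vanishes as $K\to\infty$. Theorem 1a is a pricing counterpart of the second statement and, like it, rests on a potential function. For ARM we obtain the exact rate and constant in $K$, and we characterize the sublinear advantage that survives when the horizon is completely unknown. Balseiro et al. (2023) study the same uncertainty windows in resource allocation, where the competitive ratio is $\widetilde\Theta(1/\ln K)$. Su and Vlatakis-Gkaragkounis (2026) construct horizon-independent strategies with polynomially growing surplus against certain regularized learners.

**Techniques.** Our potential is a storage function in the sense of Willems (1972), and logarithmic time is a standard device for running averages. The oscillation threshold $1/4$ is due to Kneser (1893), its logarithmic refinements appear in Hille (1948), and the Riccati test is due to Wintner (1951). What is new here is the equivalence between oscillation and revenue guarantees. We prove all the oscillation facts that we use.

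## 2 Problem Formulation

In round $t=1,2,\dots$, the seller posts $p_t\in[0,\bar p]$ and observes $D_t=D(p_t,r_t)+\varepsilon_t$, where

$$
D(p,r)=H(p)+\eta^+(r-p)^+-\eta^-(p-r)^+,\qquad r_{t+1}=\frac{r_1+p_1+\dots+p_t}{t+1}. \tag{1}
$$

The base demand $H$ is Lipschitz, $\eta^\pm\ge0$, and $r_1\in[0,\bar p]$ is known. The shocks are i.i.d. and bounded, with mean zero. Customers are loss-averse, loss-neutral or gain-seeking according as $\eta^+<\eta^-$, $\eta^+=\eta^-$ or $\eta^+>\eta^-$.

Write $\mathsf{Rev}(p,r)=pD(p,r)$ and $V_T=\sum_{t\le T}\mathsf{Rev}(p_t,r_t)$. Let $V_T^*$ be the maximum of $V_T$ over price sequences. Let $\Pi(p)=pH(p)$ and $\Pi^*=\max\Pi$. The best fixed price earns $\Pi^*T+O(\ln T)$. A *markdown policy* never raises its price.

**The sustainable revenue rate.** For a random price $P\in[0,\bar p]$, which we call a *lottery*, define

$$
F(m,r)=\max_{P:\ \mathbb E[P]=m}\mathbb E[\mathsf{Rev}(P,r)],\qquad S(r)=F(r,r),\qquad S^*=\max_rS(r).
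$$

Thus $F(\cdot,r)$ is the least concave majorant of $\mathsf{Rev}(\cdot,r)$, and $F$ inherits Lipschitz continuity in both arguments. The value $S(r)$ is the best revenue rate that keeps the reference price at $r$ on average.

**Definition 2.1 (Attainable premium).** A function $g$ is *attainable* if some anytime policy satisfies $\mathbb E[V_T]\ge S^*T+g(T)$ for all sufficiently large $T$.

**Definition 2.2 (Regular instance).** An instance is *regular* if $S$ has a unique maximizer $r^*$, this maximizer lies in $(0,\bar p)$, and there are $A,\lambda>0$ such that

$$
F(r^*+x-z,\ r^*+x)=S^*-Ax^2+\lambda z+O(|x|^3+|x|z+z^2) \tag{2}
$$

for small $|x|$ and small $z\ge0$. We then put $\sigma=\lambda^2/A$.

The next proposition, proved in Appendix A, verifies regularity in the usual cases.

**Proposition 1.**

**(a)** Suppose $0<\eta^+\le\eta^-$, and $\Pi$ has a unique maximizer $p^*\in(0,\bar p)$ with $\Pi(p^*+x)=\Pi^*-Ax^2+O(|x|^3)$ for some $A>0$. Then the instance is regular, with this $A$ and with $r^*=p^*$, $S^*=\Pi^*$, $\lambda=\eta^+p^*$.

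**(b)** Suppose $\eta^+>\eta^-$ and $H(p)=b-ap$, where $0<b<2a\bar p$. Put $\mu_\pm=\sqrt{a+\eta^\pm}$ and $r_c=2\mu_-\bar p/(\mu_++\mu_-)$. Then $S$ has a unique maximizer $r^*$, and the instance is regular whenever $r^*\ne r_c$. If $r^*<r_c$, then

$$
A=a-\frac{(\mu_+-\mu_-)^2}{4},\qquad r^*=\frac b{2A},\qquad S^*=\frac{b^2}{4A},\qquad \lambda=\frac{\eta^++\eta^-}{2}\,r^*.
$$

Throughout, constants in $O(\cdot)$ may depend on the instance and on the function $q$ introduced below.

## 3 Characterizing Anytime Revenue Guarantees

In this section the demand is known. Theorem 2 is proved in Section 5, and the other results in Appendix B.

### 3.1 The Linear Cost of an Unknown Horizon

**Theorem 1.**

- **1a.** In every instance, the maximum of $\liminf_T\mathbb E[V_T]/T$ over anytime policies is $S^*$.
- **1b.** Every anytime markdown policy has $\lim_T\mathbb E[V_T]/T\le\Pi^*$. If $\eta^+\le\eta^-$, then $S^*=\Pi^*$. If $\eta^+>\eta^-$ and $\Pi$ is differentiable at an interior maximizer, then $S^*>\Pi^*$.
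- **1c.** For every regular instance there is $c>0$ such that every anytime policy has $V_T^*-\mathbb E[V_T]\ge cT$ for infinitely many $T$.

For loss-averse customers, a fixed price is therefore optimal to first order. The next result shows how much it still gives up.

### 3.2 The Exact Criterion

Call $q$ *admissible* if it is continuous and non-increasing on a half-line $[s_0,\infty)$, and $\liminf_{s\to\infty}s^2q(s)>0$. Call a continuous $q$ *non-oscillatory* if $u''+qu=0$ has a solution that is positive for all large $s$.

**Theorem 2 (Attainable premiums).** Fix a regular instance and an admissible $q$. The premium

$$g(T)=\sigma\,T\,q(\ln T)$$

is attainable if and only if $q$ is non-oscillatory. In that case, a deterministic price sequence attains it.

**Corollary 3.1.** Fix a regular instance and $c>0$. Each of the premiums

$$
c\,\frac{\sigma T}{\ln^2T}\qquad\text{and}\qquad\frac{\sigma T}{\ln^2T}\left(\frac14+\frac{c}{(\ln\ln T)^2}\right)
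$$

is attainable if and only if $c\le1/4$. In the setting of Proposition 1(a), the markdown

$$
p_t=\min\left\{\bar p,\ p^*\left(1+\frac{\eta^+}{2A\ln(t+1)}\right)\right\}
$$

earns $V_T=\Pi^*T+\sigma T/(4\ln^2T)+O(T/\ln^3T)$.

**Remark 1.** Admissibility restricts Theorem 2 to premiums of order at least $T/\ln^2T$. Every premium of smaller order is attainable, by the corollary. The proofs of Theorems 2 and 3 use only (2) and the Lipschitz continuity of $\mathsf{Rev}$, so they also apply to other demand functions $D(p,r)$.

### 3.3 The Value of Knowing the Horizon Approximately

Suppose the seller knows that $N\le T\le KN$. Her best guaranteed premium per round is

$$
v_N(K)=\sup_{\text{policies}}\ \min_{N\le T\le KN}\left(\frac{\mathbb E[V_T]}T-S^*\right).
$$

**Theorem 3.** For a regular instance, as $K\to\infty$, both $\liminf_Nv_N(K)$ and $\limsup_Nv_N(K)$ equal

$$
\frac{\pi^2\sigma}{\ln^2K}\left(1+O\big((\ln K)^{-1/2}\big)\right).
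$$

In the policy that achieves this, the reference price follows a cotangent curve in $\ln t$. It crosses $r^*$ at the geometric midpoint of the window.

### 3.4 A Phase Transition in the Length of Memory

In this subsection only, we replace the update in (1) by

$$r_{t+1}=r_t+\gamma_t(p_t-r_t),\qquad\gamma_t=(t+1)^{-\alpha}.$$

ARM is the case $\alpha=1$.

**Theorem 4.** Assume the hypotheses of Proposition 1(a), let $0<\alpha<1$, and put $G_T=\mathbb E[V_T]-\Pi^*T$. With a known horizon, $V_T^*-\Pi^*T=\Theta(T^\alpha)$. For anytime policies:

- **4a.** If $\alpha<1/2$, then $\liminf_TG_T$ is bounded above by a constant independent of the policy.
- **4b.** If $\alpha=1/2$, the maximum of $\liminf_TG_T/\ln T$ is $\sigma/16$.
- **4c.** If $\alpha>1/2$, the maximum of $\liminf_TG_T/T^{2\alpha-1}$ is $\dfrac{\sigma(1-\alpha)^2}{4(2\alpha-1)}$.

**Remark 2.** Corollary 3.1 and Theorem 4 share one formula. For $1/2\le\alpha\le1$, the best anytime premium is asymptotic to $\frac\sigma4\sum_{t\le T}(\gamma_1+\dots+\gamma_t)^{-2}$.

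## 4 Learning with Unknown Demand and Unknown Horizon

We return to ARM and suppose that $H$, $\eta^+$ and $\eta^-$ are unknown.

### 4.1 The Learning Challenges

**Challenge one: the reference price moves slowly.** At a constant reference price, the reference effect cannot be distinguished from $H$. Moving the reference price by a constant at time $N$ takes $\Omega(N)$ rounds. Agrawal and Tang move it early, in a phase whose length is tuned to $T$. An anytime learner has to keep experimenting.

**Challenge two: the guarantee may lie on the threshold.** A premium such as $\sigma T/(4\ln^2T)$ appears to leave no room for estimation error.

### 4.2 Solution Ideas and the Algorithm

Our experiments move the reference price by only $O(N^{-0.1})$, which still gives polynomially accurate estimates. For the second challenge, Lemma 5.4 associates with each admissible non-oscillatory $q$ a function $\xi$ that depends on $q$ alone. Steering the reference price along $r^*+(\lambda/A)\xi(\ln t)$ leaves a spare $T/\ln^3T$, which pays for the learning.

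**Algorithm 1.** Write $\xi_t=\xi(\ln t)$. For $N=1,2,4,\dots$, do the following in the epoch $N\le t<2N$, stopping when the epoch ends. Put $h=N^{-0.05}$.

1. *Exploration phase 1.* Post the prices $\bar p,0,0,\bar p,\bar p$ in five blocks of $\lceil N^{0.9}\rceil$ rounds each. Let $\bar D_i$ and $\bar r_i$ be the average demand and reference price in block $i$. Set
$$\hat\eta^+=\frac{\bar D_2-\bar D_3}{\bar r_2-\bar r_3},\qquad\hat\eta^-=\frac{\bar D_5-\bar D_4}{\bar r_5-\bar r_4}.$$
2. *Exploration phase 2.* Let $k=\lceil N^{0.2}\rceil$. Post each grid price $p\in\{0,\bar p/k,\dots,\bar p\}$ for $\lceil N^{0.7}\rceil$ rounds. Let $\hat H(p)$ be the average of $D_t-\hat\eta^+(r_t-p)^++\hat\eta^-(p-r_t)^+$ over those rounds.
3. *Estimation.* Define $\hat F$ like $F$, using $\hat H$, $\hat\eta^\pm$ and lotteries on the grid. Let $\hat r$ maximize $\hat F(r,r)$ over the grid, and set
$$\hat A=\frac{\hat F(\hat r,\hat r)-\hat F(\hat r+h,\hat r+h)}{h^2},\qquad\hat\lambda=\frac{\hat F(\hat r-h,\hat r)-\hat F(\hat r,\hat r)}{h}.$$
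4. *Exploitation phase.* Draw $p_t$ from a lottery attaining $\hat F(\hat m_t,\hat\rho_t)$, where
$$\hat\rho_t=\hat r+\frac{\hat\lambda}{\hat A}\xi_t,\qquad\hat m_t=\hat r+\frac{\hat\lambda}{\hat A}\big((t+1)\xi_{t+1}-t\xi_t\big).$$
If any required quantity is undefined, post $\bar p$.

**Theorem 5.** Let $q$ be admissible and non-oscillatory. On every regular instance, Algorithm 1 satisfies

$$V_T\ge S^*T+\sigma Tq(\ln T)\qquad\text{for all sufficiently large }T,$$

both in expectation and almost surely.

The proof is in Appendix C.

## 5 Revenue Analysis

We prove Theorem 2 in five steps. Multiplying revenue by a positive constant multiplies $A$, $\lambda$ and $\sigma$ by that constant. In Steps 1 and 2, and in the impossibility proofs, we normalize regular instances so that $\sigma=1$, that is, $A=\lambda^2$.

**Step 1: Building a potential for the reference price.** Let

$$\psi_M(y)=\frac{y^2}{1+M|y|}.$$

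This function is even, convex and $1/M$-Lipschitz, and $\psi_M(y)=y^2+O(|y|^3)$. We will use the following fact.

$(\star)$ *Let $\Phi$ be continuous on $[0,\bar p]$ with $\Phi(r^*)=0$. Suppose $U=\Phi^2+O(|\Phi|^3)$ near $r^*$, and $U$ has a positive lower bound outside each neighborhood of $r^*$. Then $U\ge\psi_M(\Phi)$ for all large $M$.*

Near $r^*$, this holds because $y^2-C|y|^3\ge\psi_{2C}(y)$ for $|y|\le1/(2C)$. Elsewhere, it holds because $\psi_M(\Phi)\le\|\Phi\|_\infty/M$.

**Lemma 5.1.** Let $r^*$ maximize $S$. There is a bounded Borel function $\Lambda$ such that, with $\Phi(r)=\int_{r^*}^r\Lambda$,

$$
\mathsf{Rev}(p,r)-S^*+\Lambda(r)(p-r)\le-\psi(\Phi(r))\qquad\text{for all }p,r. \tag{3}
$$

Here $\psi=0$ for a general instance, and $\psi=\psi_M$ with some $M\ge4$ for a normalized regular instance.

*Proof.* The function $f_r(z)=F(r-z,r)$ is concave and Lipschitz, and $\mathsf{Rev}(p,r)\le f_r(r-p)$. Let $\Lambda(r)$ be its right derivative at $0$, or its left derivative if $r=0$. The tangent inequality bounds the left side of (3) by $-U(r)$, where $U=S^*-S\ge0$. This proves the general case.

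For a regular instance, write $x=r-r^*$ and fix a small $\delta>0$. For $0<|x|\le\delta$, redefine $\Lambda(r)$ as the right derivative of $f_r$ at $z=x^2$. It lies between the slopes of the chords over $[0,x^2]$ and $[x^2,2x^2]$. By (2), both slopes are $\lambda+O(|x|)$. The tangent at $x^2$ bounds the left side of (3) by $-U(r)$, where now

$$U(r)=S^*-f_r(x^2)+\Lambda(r)x^2=Ax^2+O(|x|^3).$$

Since $\Phi(r)=\lambda x+O(x^2)$ and $A=\lambda^2$, fact $(\star)$ gives (3). ∎

**Step 2: Bounding every policy by a differential inequality.**

**Lemma 5.2.** For every policy there are bounded Lipschitz functions $w,y$ on $[0,\infty)$ such that

$$
t\,w(\ln t)=\mathbb E[V_{\lfloor t\rfloor}]-S^*\lfloor t\rfloor+O(1+\ln t)\qquad(t\ge1), \tag{4}
$$

$$
(w+y)'\le-w-\psi(y)\qquad\text{almost everywhere}. \tag{5}
$$

All bounds are uniform over policies.

*Proof.* For real $t\ge1$, put $p(t)=p_{\lfloor t\rfloor}$ and

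$$
r(t)=\frac1t\left(r_1+\int_1^tp(u)\,du\right),\qquad W(t)=\frac1t\int_1^t\big(\mathsf{Rev}(p(u),r(u))-S^*\big)\,du.
$$

Then $r(t)=r_t$ at integers, and $tr'(t)=p(t)-r(t)$. Hence $|r(t)-r_{\lfloor t\rfloor}|=O(1/t)$, and $w(s)=\mathbb E[W(e^s)]$ satisfies (4).

Between integers, $r(t)$ is smooth and monotone, so the chain rule applies to $\Phi(r)$. With $s=\ln t$, inequality (3) gives, almost everywhere,

$$
\frac d{ds}\big(W+\Phi(r)\big)=\mathsf{Rev}(p,r)-S^*-W+\Lambda(r)(p-r)\le-W-\psi(\Phi(r)).
$$

Both $W$ and $\Phi(r)$ are uniformly bounded and Lipschitz in $s$. Put $y(s)=\mathbb E[\Phi(r(e^s))]$. Integrating over any interval, taking expectations and applying Jensen's inequality to $\psi$ gives (5). ∎

**Step 3: Tracking a planned reference path.** A *plan* is a Lipschitz function $\rho:[0,\infty)\to[0,\bar p]$ such that $m=\rho+\rho'$ lies in $[0,\bar p]$ almost everywhere. Define

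$$
\rho_t=\rho(\ln t),\qquad m_t=(t+1)\rho_{t+1}-t\rho_t=\int_t^{t+1}m(\ln u)\,du,
$$

$$
J_T=\int_1^TF\big(m(\ln u),\rho(\ln u)\big)\,du.
$$

Let $\mathbb E_t$ denote expectation given the history before round $t$. The *tracking error* of a policy is

$$
e_t=\big|\mathbb E_t[p_t]-m_t\big|+\big(F(m_t,\rho_t)-\mathbb E_t[\mathsf{Rev}(p_t,\rho_t)]\big)^+.
$$

A seller who knows the demand obtains $e_t=0$ by drawing $p_t$ from a lottery attaining $F(m_t,\rho_t)$. We call this *executing* the plan.

**Lemma 5.3.** Suppose $\sum_{t\le T}e_t\le XT^{0.95}$ for all $T$, where $X\ge0$ is an integrable random variable. Then $V_T\ge J_T-X'T^{0.95}$ for all $T$, where $X'\ge0$ and $\mathbb E[X']=O(1+\mathbb E[X])$, uniformly over plans.

*Proof.* The partial sums of $p_t-\mathbb E_t[p_t]$ and of $\mathsf{Rev}(p_t,\rho_t)-\mathbb E_t[\mathsf{Rev}(p_t,\rho_t)]$ are martingales with bounded increments. By Azuma's inequality and a union bound over $T$, both are at most $YT^{0.95}$ in absolute value for all $T$, where $\mathbb E[Y]=O(1)$.

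Since $t(r_t-\rho_t)=r_1-\rho_1+\sum_{u<t}(p_u-m_u)$, we have

$$|r_t-\rho_t|\le(\bar p+X+Y)\,t^{-0.05}.$$

Lipschitz continuity of $\mathsf{Rev}$ then gives

$$V_T\ge\sum_{t\le T}F(m_t,\rho_t)-O\big((1+X+Y)T^{0.95}\big).$$

Finally, concavity of $F(\cdot,\rho_t)$ and the bound $|\rho'|\le\bar p$ give $F(m_t,\rho_t)\ge J_{t+1}-J_t-O(1/t)$. Sum over $t$. ∎

**Step 4: Finding slack in a non-oscillatory equation.** The error in (2) will be of order $s^{-3}$. The next lemma shows that such errors cannot change the answer, even on the threshold.

**Lemma 5.4.** Let $q$ be continuous with $\liminf_{s\to\infty}s^2q(s)>0$.

**(i)** If a locally Lipschitz $\zeta$ satisfies $\zeta'+\zeta^2+q\le0$ almost everywhere on a half-line, then $q$ is non-oscillatory.

**(ii)** If $q$ is non-oscillatory, there are $\epsilon>0$, $\theta\in(0,1)$ and a $C^1$ function $\xi$ such that, for large $s$,

$$
0<\xi\le\frac1s,\qquad-\xi'-\xi^2\ge q+\epsilon s^{-2-\theta},\qquad|\xi'|=O(q+s^{-2}). \tag{6}
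$$

In particular, $q+Cs^{-3}$ is non-oscillatory for every constant $C$.

*Proof.* (i) Suppose a solution $u$ vanishes at two points of the half-line. Integrating by parts between them,

$$
0=\int(u'^2-qu^2)\ge\int\big(u'^2+(\zeta'+\zeta^2)u^2\big)=\int(u'-\zeta u)^2.
$$

So $u'=\zeta u$ there, which forces $u\equiv0$. Every nonzero solution therefore has a fixed sign eventually.

(ii) Choose $\epsilon\in(0,1)$ with $q\ge\epsilon/s^2$ for large $s$, and let $u$ be an eventually positive solution. It is eventually strictly concave, so $\zeta=u'/u$ is eventually positive. Also $\zeta'=-q-\zeta^2$.

The function $v=s\zeta$ satisfies $sv'\le v(1-v)-\epsilon$. Thus $sv'\le-\epsilon/2$ whenever $v\ge1-\epsilon/2$, and so $v\le1-\epsilon/2$ for all large $s$.

Put $\theta=1-\epsilon/4$ and $\xi=(1+s^{-\theta})\zeta$. Then $0<\xi\le\theta/s$ eventually, and direct differentiation gives

$$
-\xi'-\xi^2=(1+s^{-\theta})\,q+s^{-\theta}\zeta\left(\frac\theta s-\xi\right).
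$$

This proves (6). The last claim follows from (i), since $\theta<1$. ∎

**Step 5: Putting it all together.**

*Proof of Theorem 2, necessity.* Normalize $\sigma=1$ and suppose a policy attains $Tq(\ln T)$. Put $\delta(s)=e^{-s/2}$. By (4) and the monotonicity of $q$, the function $\tilde w=w+\delta$ satisfies $\tilde w\ge q$ for large $s$.

Let $\zeta=w+y+4\delta$. Using (5), and then twice that $\psi$ is $\frac14$-Lipschitz,

$$
\zeta'\le-\tilde w-\delta-\psi(\zeta-\tilde w-3\delta)\le-\tilde w-\psi(\zeta-\tilde w)\le-q-\psi(\zeta-q). \tag{7}
$$

In particular, $\zeta'\le-\frac34q-\psi(\zeta)$. So $\zeta$ is eventually strictly decreasing, and it is bounded. Its limit must be $0$, since otherwise $\zeta'$ would stay below a negative constant.

Hence $\zeta>0$ and $\zeta'\le-\zeta^2/2$ for large $s$, which gives $\zeta=O(1/s)$. Since $q$ is non-increasing,

$$\frac34\cdot\frac s2\,q(s)\le\frac34\int_{s/2}^sq\le\zeta(s/2),$$

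so $q=O(s^{-2})$. It follows that $\psi(\zeta-q)=\zeta^2+O(s^{-3})$, and (7) becomes

$$\zeta'+\zeta^2+q-Cs^{-3}\le0$$

for some $C$. By Lemma 5.4(i), $q-Cs^{-3}$ is non-oscillatory. By Lemma 5.4(ii), so is $q$. ∎

*Proof of Theorem 2, sufficiency.* Take $\xi$ from Lemma 5.4(ii). We have $\frac s2q(s)\le\int_{s/2}^sq\le\xi(s/2)$, so both $q$ and $\xi'$ are $O(s^{-2})$. For a large $s_1$, define

$$
\rho(s)=r^*+\frac\lambda A\,\xi(\max\{s,s_1\}). \tag{8}
$$

This is a plan, because $r^*$ is interior and $\xi,\xi'\to0$. Apply (2) with $x=(\lambda/A)\xi$ and $z=-(\lambda/A)\xi'>0$. By (6), for large $s$,

$$
F(m(s),\rho(s))=S^*+\sigma(-\xi'-\xi^2)+O(s^{-3})\ge S^*+\sigma q(s)+s^{-3}.
$$

The right side is non-increasing in $s$, so

$$
J_T\ge S^*T+\sigma Tq(\ln T)+\frac{T}{\ln^3T}-O(1). \tag{9}
$$

Execute this plan. The term $T/\ln^3T$ absorbs the loss in Lemma 5.3 for all large $T$, both in expectation and almost surely. Almost every realization of the prices is therefore a deterministic sequence that attains the premium. ∎

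## 6 Conclusions and Future Directions

Under ARM, the linear advantage of markdowns depends on knowing the scale of the horizon. Without that knowledge, the seller can guarantee the sustainable rate $S^*$ plus a premium of $\sigma T/(4\ln^2T)$. An oscillation criterion decides the finer terms, whether or not the demand is known.

**From an algorithm design perspective.** Our results are asymptotic, and the value of $\lim_Nv_N(K)$ for moderate $K$ remains open. With several products the reference price is a vector, and it is natural to look for a matrix version of Theorem 2.

**From a customer behavior perspective.** Theorem 4 does not cover gain-seeking customers. For them, the fluctuations of the reference price under high–low pricing may compete with the premium when memory is short.

## References

- Agrawal, S. and Tang, W. (2024). Dynamic pricing and learning with long-term reference effects. arXiv:2402.12562.
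- Balseiro, S., Kroer, C. and Kumar, R. (2023). Online resource allocation under horizon uncertainty. arXiv:2206.13606.
- den Boer, A. and Keskin, N. B. (2022). Dynamic pricing with demand learning and reference effects. *Management Science* 68.
- Greenleaf, E. (1995). The impact of reference price effects on the profitability of price promotions. *Marketing Science* 14.
- Guruganesh, G., Kolumbus, Y., Schneider, J., Talgam-Cohen, I., Vlatakis-Gkaragkounis, E.-V., Wang, J. and Weinberg, S. M. (2024). Contracting with a learning agent. arXiv:2401.16198.
- Hille, E. (1948). Non-oscillation theorems. *Transactions of the AMS* 64.
- Kneser, A. (1893). Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen. *Mathematische Annalen* 42.
- Kopalle, P., Rao, A. and Assunção, J. (1996). Asymmetric reference price effects and dynamic pricing policies. *Marketing Science* 15.
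- Popescu, I. and Wu, Y. (2007). Dynamic pricing strategies with reference effects. *Operations Research* 55.
- Su, Y. and Vlatakis-Gkaragkounis, E.-V. (2026). Noise shapes the surplus: Strategic play against no-regret learners. arXiv:2610.36621.
- Willems, J. (1972). Dissipative dynamical systems, part I. *Archive for Rational Mechanics and Analysis* 45.
- Wintner, A. (1951). On the non-existence of conjugate points. *American Journal of Mathematics* 73.

## A Missing Proofs in Section 2

*Proof of Proposition 1(a).* When $\eta^+\le\eta^-$,

$$
\mathsf{Rev}(p,r)-\Pi(p)\le\eta^+p(r-p)\le\frac{\eta^+}2(r^2-p^2)\le\eta^+r(r-p). \tag{10}
$$

By $(\star)$, there is $M_0$ with $\Pi(p)\le\Pi^*-A\psi_{M_0}(p-p^*)$ for all $p$. Let $r=p^*+x$ and $z\ge0$. The single price $r-z$ gives a lower bound on $F$, and Jensen's inequality gives an upper bound:

$$
\Pi(r-z)+\eta^+(r-z)z\le F(r-z,r)\le\Pi^*-A\psi_{M_0}(x-z)+\eta^+rz.
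$$

Taking $z=0$ shows that $p^*$ is the unique maximizer of $S$ and that $S^*=\Pi^*$. Both bounds have the expansion (2) with $\lambda=\eta^+p^*$. ∎

*Proof of Proposition 1(b).* Fix $r\in(0,\bar p)$. Then $\mathsf{Rev}(\cdot,r)=\max\{Q_+,Q_-\}$, where $Q_\pm(p)=p(b+\eta^\pm r-\mu_\pm^2p)$. Put $\kappa=1-\mu_-^2/\mu_+^2$ and

$$
\ell(r)=\begin{cases}r(\mu_++\mu_-)/(2\mu_+),&r\le r_c,\\ \bar p-\sqrt{\kappa\bar p(\bar p-r)},&r\ge r_c.\end{cases}
$$

This function is increasing and $C^1$, with $0<\ell(r)<r$ and $\ell(r_c)=\bar p\mu_-/\mu_+$. The tangent line to $Q_+$ at $\ell$ is $\tau(p)=Q_+(p)+\mu_+^2(p-\ell)^2$, and

$$
\tau(p)-Q_-(p)=\mu_-^2p^2-\mu_+^2(2\ell-\kappa r)\,p+\mu_+^2\ell^2.
$$

For $r\le r_c$, this equals $(\mu_-p-\mu_+\ell)^2$, whose root lies in $(r,\bar p]$. For $r\ge r_c$, one root is $\bar p$ and the product of the roots is $(\mu_+\ell/\mu_-)^2\ge\bar p^2$.

In both cases, $\tau$ majorizes $\mathsf{Rev}(\cdot,r)$ on $[0,\bar p]$ and touches it on both sides of $r$. Hence $F(m,r)=\tau(m)$ between the contact points, and

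$$S(r)=\Pi(r)+\mu_+^2\big(r-\ell(r)\big)^2.$$

Differentiating twice,

$$
S''(r)=\begin{cases}-2a+\frac12(\mu_+-\mu_-)^2,&r<r_c,\\ -2a+\mu_+^2\left(2-\frac32\sqrt{\kappa\bar p/(\bar p-r)}\right),&r>r_c.\end{cases}
$$

The second expression decreases in $r$. It starts at $-2a+\frac12\mu_+(\mu_+-3\mu_-)$, which is below the first. So $S'$ is concave. Also $S'(0)=b>0$ and $S'(\bar p)=b-2a\bar p-\mu_+^2\kappa\bar p<0$. Therefore $S'$ has a unique zero $r^*$, and it crosses zero with negative slope.

If $r^*\ne r_c$, then $F$ is smooth near $(r^*,r^*)$. Taylor's theorem gives (2) with $A=-S''(r^*)/2$ and $\lambda=-\partial_mF(r^*,r^*)$. Since $S'(r^*)=0$, we also have $\lambda=\partial_rF(r^*,r^*)$. This is positive, because the optimal lottery puts positive mass on $\ell\in(0,r^*)$, so its revenue increases at a positive rate with $r$. When $r^*<r_c$, the stated formulas follow from $S(r)=br-Ar^2$ and $\partial_rF(r,r)=\eta^+r-2\mu_+^2(r-\ell)\ell'$. ∎

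## B Missing Proofs in Section 3

*Proof of Theorem 1.* **1a.** If $\liminf\mathbb E[V_T]/T>S^*$, then by (4), $w$ eventually exceeds a positive constant. By (5), $w+y\to-\infty$, which contradicts boundedness. Executing the constant plan at a maximizer of $S$ achieves the rate $S^*$, by Lemma 5.3.

**1b.** Under a markdown policy, $p_t$ converges to some $p_\infty$, and so does $r_t$. Hence $V_T/T\to\Pi(p_\infty)\le\Pi^*$, and bounded convergence applies.

If $\eta^+\le\eta^-$, then (10) gives $\Pi\le S\le\Pi^*$. If $\eta^+>\eta^-$, let $p^*$ be the interior maximizer in the statement. The fair lottery on $p^*\pm\delta$ gives

$$S(p^*)\ge\Pi^*+\tfrac12(\eta^+-\eta^-)p^*\delta+o(\delta),$$

which exceeds $\Pi^*$ for small $\delta>0$.

**1c.** Apply Theorem 3, proved below, with a fixed large $K$. It gives $c>0$ with $V_N^*\ge(S^*+2c)N$ for all large $N$. Combine this with 1a. ∎

*Proof of Corollary 3.1.* Let $\nu(1-\nu)=c$. For $q=c/s^2$, a solution of $u''+qu=0$ is $s^\nu$. For $q=1/(4s^2)+c/(s\ln s)^2$, a solution is $\sqrt s\,(\ln s)^\nu$.

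If $c\le1/4$, then $\nu$ is real and these solutions are positive. If $c>1/4$, their real parts have arbitrarily large zeros. By Sturm's separation theorem (the zeros of independent solutions interlace), so does every real solution. Now apply Theorem 2.

For the explicit markdown, put $k=\lambda/(2A)$. Since

$$\frac1t\sum_{u<t}\frac1{\ln(u+1)}=\frac1{\ln t}+\frac1{\ln^2t}+O(\ln^{-3}t),$$

we have $r_t-p_t=k/\ln^2t+O(\ln^{-3}t)$. Therefore

$$\mathsf{Rev}(p_t,r_t)=\Pi^*+\frac{\lambda k-Ak^2}{\ln^2t}+O(\ln^{-3}t).$$

Sum over $t$ and use $\lambda k-Ak^2=\sigma/4$. ∎

*Proof of Theorem 3.* Normalize $\sigma=1$ and put $L=\ln K$.

**Upper bound.** Let $0<c<\limsup_Nv_N(K)$. By (4), for some large $N$ there is a policy with $w\ge c$ on $[\ln N,\ln N+L]$. Put $v=w+y-c$. Since $\psi$ is $\frac14$-Lipschitz, (5) gives $v'\le-c-\psi(v)$ on this interval.

We have $|v|\le B$ for a constant $B$ that depends only on the instance. Splitting the following integral at $|v|=\delta$,

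$$
L\le\int_{-B}^B\frac{dv}{c+\psi(v)}\le\pi\sqrt{\frac{1+M\delta}{c}}+\frac{2(1+MB)}\delta.
$$

Taking $\delta=L^{-1/2}$ gives $c\le(1+O(L^{-1/2}))\,\pi^2/L^2$.

**Lower bound.** Put $\omega=\pi/(L+\sqrt L)$. On the interval $I=[\ln N-\sqrt L/4,\ \ln N+L]$, let

$$\chi(s)=\omega\cot\big(\omega(s-\ln N+\sqrt L/2)\big).$$

Then $-\chi'=\omega^2+\chi^2$. Every point of $I$ is at distance at least $\sqrt L/4$ from the poles of $\chi$, so $|\chi|\le4/\sqrt L$ on $I$.

For $\epsilon\in[0,1/2]$, let $\rho=r^*+(1-\epsilon)\chi/\lambda$ on $I$, extended by constants outside $I$. For large $L$ this is a plan. By (2), on $I$,

$$
F(m,\rho)-S^*\ge(1-\epsilon)(\omega^2+\chi^2)-(1-\epsilon)^2\chi^2-C_0L^{-1/2}(\omega^2+\chi^2),
$$

where $C_0$ depends only on the instance. With $\epsilon=2C_0L^{-1/2}$, the right side is at least $(1-2\epsilon)\omega^2$.

At most $Ne^{-\sqrt L/4}$ rounds precede $I$. So by Lemma 5.3, executing this plan gives, for $N\le T\le KN$,

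$$
\frac{\mathbb E[V_T]}T-S^*\ge(1-2\epsilon)\omega^2-O(e^{-\sqrt L/4})-O(N^{-0.05}).
$$

Letting $N\to\infty$ completes the proof. ∎

*Proof of Theorem 4.* Normalize $\sigma=1$.

**A discrete potential.** With $M_0$ from Appendix A, put

$$U(r)=A\psi_{M_0}(r-p^*),\qquad\Phi(r)=\frac{\eta^+}2\big(r^2-(p^*)^2\big)+U(r).$$

By $(\star)$, $U\ge\psi(\Phi)$ for $\psi=\psi_M$ with $M$ large. By (10),

$$\mathsf{Rev}(p,r)-\Pi^*\le\Phi(r)-\Phi(p)-\psi(\Phi(r)).$$

Since $\Phi$ is convex, $\Phi(r_t)-\Phi(p_t)\le(\Phi(r_t)-\Phi(r_{t+1}))/\gamma_t$. Define

$$y_t=\mathbb E[\Phi(r_t)],\qquad Z_t=G_{t-1}+t^\alpha y_t,\qquad\Delta_t=(t+1)^\alpha-t^\alpha.$$

Taking expectations and using Jensen's inequality gives

$$
Z_{t+1}-Z_t\le\Delta_ty_t-\psi(y_t). \tag{11}
$$

For small $|d|$, the expression $dy-\psi(y)$ is positive only when $y=O(|d|)$. Therefore

$$
\sup_y\big(dy-\psi(y)\big)=(1+o(1))\,d^2/4\qquad(d\to0). \tag{12}
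$$

**The potential bounds all future guarantees.** We claim that

$$
\inf_{t\ge T-1}G_t\le Z_T. \tag{13}
$$

Suppose the infimum $g$ exceeds $Z_T$. For $t\ge T$, put $u_t=(Z_t-g)/t^\alpha$, so that $u_t\ge y_t$ and $u_T<0$. Whenever $u_t<0$, the right side of (11) is at most $\Delta_tu_t-\psi(u_t)$. This gives $u_{t+1}\le u_t-\gamma_t\psi(u_t)$. Since $\sum_t\gamma_t=\infty$, we get $u_t\to-\infty$, which contradicts the boundedness of $y_t$.

**Upper bounds for $\alpha\le1/2$.** By (11) and (12), uniformly over policies,

$$Z_T\le O(1)+\sum_{t<T}(1+o(1))\frac{\alpha^2}4t^{2\alpha-2}.$$

This is $O(1)$ for $\alpha<1/2$, and $(1/16+o(1))\ln T$ for $\alpha=1/2$. Now (13) gives 4a and the upper bound in 4b.

**Upper bound for $\alpha>1/2$.** Put $\beta=2\alpha-1$, and suppose $G_{t-1}\ge ct^\beta$ for all large $t$, where $c>0$. By (13), $Z_t\ge0$ for all large $t$.

Let $k_t=(1+1/t)^\beta-1$. Then $k_t\sim\beta/t$ and $\Delta_t-k_tt^\alpha\sim(1-\alpha)t^{\alpha-1}$. Using (11), the bound $Z_t\ge ct^\beta+t^\alpha y_t$, and (12),

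$$
\begin{aligned}
(t+1)^\beta\left(\frac{Z_{t+1}}{(t+1)^\beta}-\frac{Z_t}{t^\beta}\right)&=Z_{t+1}-Z_t-k_tZ_t\\
&\le(\Delta_t-k_tt^\alpha)y_t-\psi(y_t)-ck_tt^\beta\\
&\le\left(\frac{(1-\alpha)^2}4-c\beta+o(1)\right)t^{\beta-1}.
\end{aligned}
$$

If $c\beta>(1-\alpha)^2/4$, then $Z_t/t^\beta\to-\infty$, because $\sum_t1/t=\infty$. This contradicts $Z_t\ge0$.

**Matching policies for $\alpha\ge1/2$.** Put $\rho_t=p^*+\frac{(1-\alpha)\lambda}{2A}t^{\alpha-1}$. For large $t$, post $p_t=\rho_t-z_t$, where

$$z_t=\frac{\rho_t-\rho_{t+1}}{\gamma_t}\sim\frac{(1-\alpha)^2\lambda}{2A}\,t^{2\alpha-2}.$$

Then $r_{t+1}-\rho_{t+1}=(1-\gamma_t)(r_t-\rho_t)$, so $\sum_t|r_t-\rho_t|<\infty$. Moreover,

$$\mathsf{Rev}(p_t,\rho_t)-\Pi^*=\Pi(p_t)-\Pi^*+\eta^+p_tz_t\sim\frac{(1-\alpha)^2}4\,t^{2\alpha-2}.$$

Summing gives the constants in 4b and 4c.

**Known horizon.** Summing (11) gives $G_T\le O(T^\alpha)$ for every price sequence. Conversely, post $p^*$, and switch to $p^*-\delta$ for the last $\lfloor T^\alpha/4\rfloor$ rounds, where $\delta>0$ is small and fixed. The first part loses $O(1)$. For large $T$, we have $r_t-p_t\ge\delta/2$ throughout the second part. Each of its rounds therefore gains at least $\lambda\delta/2-O(\delta^2)>0$. ∎

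## C Missing Proofs in Section 4

*Proof of Theorem 5.* We bound the tracking error of Algorithm 1 relative to the plan (8). The first few epochs, whose number depends only on the instance and $q$, contribute $O(1)$.

Call a later epoch $N$ *good* if the average shock has absolute value at most $N^{-0.4}$ in each block of phase 1, and at most $N^{-0.2}$ in each block of phase 2. The blocks are fixed sets of rounds. By Hoeffding's inequality, an epoch is bad with probability at most $\exp(-\Omega(N^{0.1}))$. Consider a good epoch.

**Estimating the demand.** Let $n=\lceil N^{0.9}\rceil$. During blocks 2 and 3, the quantity $tr_t$ is constant, and it is at least $n\bar p$ because of block 1. Hence

$$\bar r_2-\bar r_3\ge\frac{\bar p\,n^2}{4N^2}\ge\frac{\bar p}4N^{-0.2}.$$

During blocks 4 and 5, the quantity $t(\bar p-r_t)$ is constant and at least $n\bar p$, so the same bound holds for $\bar r_5-\bar r_4$.

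Now $D(0,r)=H(0)+\eta^+r$ and $D(\bar p,r)=H(\bar p)-\eta^-(\bar p-r)$. So $\hat\eta^\pm$ have error $O(N^{-0.2})=O(h^4)$, and then so does $\hat H$ on the grid. Any lottery can be randomly rounded to neighboring grid points without changing its mean, and this changes its revenue by $O(h^4)$. Therefore $\|\hat F-F\|_\infty=O(h^4)$.

**Estimating the plan.** It follows that $S(\hat r)\ge S^*-O(h^4)$. By regularity, $\hat r=r^*+O(h^2)$. Substituting (2) into the two difference quotients gives $\hat A=A+O(h)$ and $\hat\lambda=\lambda+O(h)$.

In each exploitation round, we therefore have $\hat\rho_t=\rho_t+O(h)$ and $\hat m_t=m_t+O(h)$, and both lie in $[0,\bar p]$. Moreover,

$$\mathbb E_t[\mathsf{Rev}(p_t,\rho_t)]\ge\hat F(\hat m_t,\hat\rho_t)-O(h)\ge F(m_t,\rho_t)-O(h).$$

So $e_t=O(N^{-0.05})$ in these rounds.

**Summing over epochs.** An epoch has $O(N^{0.9})$ exploration rounds, and $e_t=O(1)$ in every round. Hence $\sum_{t\le T}e_t\le XT^{0.95}$ for all $T$, where

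$$X=O\Big(1+\sum_{N\text{ bad}}N\Big)$$

has finite expectation. Lemma 5.3 and (9) give

$$V_T\ge S^*T+\sigma Tq(\ln T)+\frac T{\ln^3T}-X'T^{0.95}-O(1),$$

with $\mathbb E[X']<\infty$. Both conclusions follow. ∎
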